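# Benefits and Limits of Multi-task RL for Every Learnable Class of Decision Making Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for multi-task reinforcement learning (RL) in non-Markovian environments divide the cost of estimating shared parameters among the tasks, but every task still pays for exploration. We ask whether many short tasks can replace a few long ones. Tasks are drawn from an unknown distribution over $M$ unknown types, the type of a task is never revealed, and each task lasts $K$ episodes. The model class is arbitrary, except that it has finite metric entropy $\beta$ and can be learned from $n$ episodes of a single task.

For every $K\ge2$, we show that $(nM/\epsilon)^{O(\kappa)}\beta^2$ tasks, with $\kappa=M^{6/K}\log M$, suffice to act within $\epsilon$ of an agent that knows the task distribution. Thus two episodes per task preserve polynomial learnability for fixed $M$, and $O(\log M)$ episodes per task give a quasi-polynomial bound for all $M$. No separation, identifiability, rank or observability condition is needed.

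We also prove that the exponent must be $\Omega(M^{1/(2K)}\log M)$. For $K\ge\log M$ and large $n$, the worst-case number of tasks is therefore $n^{\Theta(\log M)}$. With one episode per task it is exponential in $n$, even for two types. Finally, if only near-optimal policies can be learned in a single task, a downstream task can be solved in $\tilde O(M/\epsilon^2)$ episodes, independently of $n$.

## 1 Introduction

Multi-task RL uses similarities among tasks to reduce the number of episodes that each task requires. This matters most when tasks are plentiful but short. A service may meet millions of users a few times each, although learning to serve one user from scratch would take thousands of sessions.

Huang et al. (2023) established a multi-task benefit for predictive state representations (PSRs), which include many partially observable MDPs (POMDPs). For $N$ tasks that are $\gamma$-well-conditioned PSRs of rank $r$, their algorithm uses

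$$\tilde O\Big(\frac{r|\mathcal A|Q_A^2H^2}{\gamma^2\epsilon^2}\cdot\frac{\beta^{(N)}}{N}\Big)\tag{1}$$

episodes per task. Here $Q_A$ counts core action sequences, and $\beta^{(N)}$ is the log bracketing number of the joint model class.

Similarity reduces only the second factor. If the tasks fall into $M$ unknown types, the assignment of types alone gives $\beta^{(N)}\ge N\log M$. Each task then pays the whole first factor, however large $N$ is. This raises a question that makes sense for any model class:

> *Can the number of episodes per task be made independent of the difficulty of a single task, and how many tasks does that take?*

There are two obstacles. First, *short tasks cannot be sorted by type*. Types that need different policies may differ by far less than $K$ episodes can detect, and the types need not be identifiable even from infinitely many tasks. Second, *pooling tasks destroys the structure that makes exploration possible*. Pooled episodes come from a mixture, and a mixture of two easy models can be exponentially hard to explore.

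We answer the question for all learnable classes at once. Our contributions are as follows.

1. **Upstream learning.** For every $K\ge2$, single-task model learnability implies that a near Bayes-optimal $K$-episode strategy can be learned from $K$-episode tasks (Theorem 1). The proof rests on a dichotomy: in any set of candidate models, either a short experiment refutes a noticeable fraction, or a noticeable fraction shares one correct answer.
2. **Lower bounds.** The quasi-polynomial number of tasks is necessary, already for POMDPs with two states per step and even when half of the tasks are identical. The condition $K\ge2$ is also necessary (Theorem 2).
3. **Downstream learning.** If a near-optimal policy can be learned in a single task, then after upstream learning a new task needs only $\tilde O(M/\epsilon^2)$ episodes (Theorem 3). No task diversity or coverage condition is used.

All results concern sample complexity. The algorithms search over the model class and are not computationally efficient.

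## 2 Related Work

**Multi-task RL with shared parameters:** Hu et al. (2021) and Cheng et al. (2022) study shared representations in linear and low-rank models. Huang et al. (2023) treat general joint classes of PSRs, building on the single-task theory of Liu et al. (2023) and Chen et al. (2023). Their upstream bounds depend on the structure of the class and keep its exploration cost in every task.

**Tasks with hidden types:** Brunskill and Li (2013) and Nguyen and Mehta (2023) cluster MDPs, assuming separated types and tasks long enough to identify them. For MDPs, the case $K=1$ is a latent MDP. It requires a number of episodes exponential in $M$ (Kwon et al., 2021), and is learnable for fixed $M$ (Kwon et al., 2024) or under separation (Chen et al., 2024).

For bandits with $K$ pulls per task, Kwon et al. (2022) reach Bayes optimality with $\mathrm{poly}(|\mathcal A|)+\mathrm{poly}(M,K)^{\min(M,K)}$ tasks. Kong et al. (2020) ask when many small tasks can substitute for large ones in linear regression. Each of these results concerns a specific model class.

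**Techniques:** Recovering the span of mixture components from two samples of the same component is a known idea (Rabani et al., 2014; Kwon et al., 2022). Our Lemma 2 is a variant of the covering theorem of Diakonikolas and Kane (2020). Their exponent, $O(t^2M^{1/t})$ in our notation, is better for small $t$, but gives only $O(\log^2M)$ when optimized. We give a different proof that reaches $O(\log M)$, as needed to match the lower bound.

We also use comparison with a reference model (Foster et al., 2021) and maximal-volume bases (Goreinov and Tyrtyshnikov, 2001; Awerbuch and Kleinberg, 2008). The lower bound combines moment matching, as in Wu and Yang (2020), with a combination lock (Krishnamurthy et al., 2016).

## 3 Preliminaries

**Notations.** Logarithms are natural unless marked, $[q]=\{1,\dots,q\}$, and $O(\cdot)$ hides absolute constants.

### 3.1 The Non-Markovian Decision Making Problem

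A model $\theta$ has finite observation and action spaces $\mathcal O,\mathcal A$ and horizon $H$. Each observation may depend on the whole history of the episode. For a trajectory $\tau$, let $P_\theta(\tau)$ be the probability of its observations given its actions.

The reward is a known function of the trajectory with values in $[0,1]$. Unknown rewards can be included in the observations. We write $V_\theta^\pi$ for the value of a policy $\pi$, and $V_\theta^*$ for the optimal value.

A *$j$-episode strategy* $\sigma$ is a randomized, history-dependent rule for playing $j$ episodes of one task. A policy is a one-episode strategy. For a record $\tau$ of $j$ episodes, let $\sigma(\tau)$ be the probability of its actions given its observations. The record has law $\sigma(\tau)P_\theta^{\otimes j}(\tau)$. For a function $f$ of the record, define

$$\|f\|_\sigma=\sum_\tau\sigma(\tau)|f(\tau)|,\qquad \|f\|=\max_\sigma\|f\|_\sigma .$$

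We write $\mathrm{dist}_\sigma$ for distance in $\|\cdot\|_\sigma$.

A *statistic of order $j$* is a functional $x(f)=\sum_\tau\sigma(\tau)c(\tau)f(\tau)$ with $|c|\le1$. These form a compact set $\mathcal X_j$, and $\|f\|=\max_{x\in\mathcal X_j}|x(f)|$. We abbreviate $x(\theta)=x(P_\theta^{\otimes j})$, which is the mean of $c$ when $\sigma$ is played in $\theta$. Three facts follow from the definitions.

- **(F1)** $\|P_\theta\|=1$ and $\|f\otimes g\|\le\|f\|\|g\|$. Hence $\|P_\theta^{\otimes j}-P_{\theta'}^{\otimes j}\|\le j\|P_\theta-P_{\theta'}\|$.
- **(F2)** As a function of $\theta$, a product of statistics of orders $i$ and $j$ is a statistic of order $i+j$. The constant $1$ is a statistic, so orders can always be increased.
- **(F3)** If $\sigma$ is the uniform mixture of the strategies of $x_1,\dots,x_J\in\mathcal X_j$, then $\sum_i|x_i(f)|\le J\|f\|_\sigma$.

Let $\Theta$ be a known model class. A *goal* specifies a set of correct answers for each $\theta\in\Theta$.

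**Definition 1 (Single-task learnability).** A goal is *$n$-learnable*, for $n\ge1$, if some algorithm plays $n$ episodes of any $\theta\in\Theta$ and returns a correct answer with probability at least $3/4$. The least such $n$ is denoted by

- $n_{\rm mod}(\epsilon)$, when the correct answers are the models $z$ with $\|P_z-P_\theta\|\le\epsilon$;
- $n_{\rm pol}(\epsilon)$, when they are the $\epsilon$-optimal policies.

### 3.2 Upstream Multi-task Learning

**Assumption 1 (Hidden types).** Tasks are drawn independently from an unknown distribution $\nu$ on $\Theta$ with at most $M$ atoms, called *types*. The bound $M\ge2$ is known.

The agent meets $N$ tasks one after another and plays at most $K$ episodes in each. It never sees their types. Write $P_\nu=\mathbb E_{\theta\sim\nu}P_\theta^{\otimes K}$.

Given a $[0,1]$-valued reward on $K$-episode records, a strategy is *$\epsilon$-Bayes-optimal* if its expected reward on a task drawn from $\nu$ is within $\epsilon$ of the maximum. This is the strongest benchmark available, since other tasks can at best reveal $\nu$.

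### 3.3 Size of the Model Class

We state the results for finite $\Theta$. Fix $\epsilon,\delta\in(0,1/2)$, and put

$$\beta=\log(e|\Theta|/\delta),\qquad \kappa=M^{6/K}\log M .$$

For an infinite class, run the algorithms on an $\eta$-net contained in $\Theta$, in the norm $\|\cdot\|$, with $\eta=\epsilon\delta/(NK)$. The net inherits learnability. Rounding the types to it changes the law of the interaction by at most $NK\eta$, and changes $P_\nu$ by at most $K\eta$. The results therefore hold with $\epsilon,\delta$ doubled and $|\Theta|$ replaced by the covering number, which is at most the $\eta$-bracketing number.

### 3.4 Downstream Transfer Learning

After upstream learning, the agent receives a new task $\theta\sim\nu$, plays $K$ episodes and returns a policy $\hat\pi$. Its loss is $\mathbb E[V_\theta^*-V_\theta^{\hat\pi}]$, where the expectation is over the new task and these episodes.

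## 4 Upstream Learning over General Model Classes

### 4.1 Algorithm: Archive or Eliminate (AoE)

Fix an $n$-learnable goal and $K\ge2$. Call a type $\theta$ *heavy* if $\nu(\theta)\ge w$, where $w$ is an input. AoE builds a list that contains a correct answer for every heavy type. Its parameters are

$$t=\min\{\lfloor K/2\rfloor,\lceil\log_2M\rceil\},\qquad \rho=\frac1{16nM^2},$$

$$\Gamma=(2M+1)^{\lceil8(2M)^{2/t}\log(1/\rho)\rceil},\qquad \lambda=\frac1{4(M+1)\Gamma}\Big(\frac{\rho}{3(M+1)}\Big)^t .$$

Since $M^{2/t}\le4M^{6/K}$ and $t=O(\log M)$, we have $1/\lambda\le(nM)^{O(\kappa)}$.

For a $t$-episode strategy $\sigma$, call $S\subseteq\Theta$ *$\sigma$-flat* if some subspace $U$ of dimension at most $M$ satisfies $\mathrm{dist}_\sigma(P_\theta^{\otimes t},U)\le\lambda$ for all $\theta\in S$.

> **Algorithm 1: AoE**
>
> 1. Set $\mathcal B=\Theta$ and $\mathcal L=\emptyset$.
> 2. While $\mathcal B\neq\emptyset$:
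>    - **Archive.** If some answer is correct for at least $\lambda^2|\mathcal B|$ models in $\mathcal B$, add it to $\mathcal L$ and remove those models from $\mathcal B$.
>    - **Eliminate.** Otherwise, choose $\sigma$ such that every $\sigma$-flat subset of $\mathcal B$ has fewer than $(1-\lambda^2)|\mathcal B|$ elements. Run the span test for $\sigma$ to obtain $U$. Remove from $\mathcal B$ every $\theta$ with $\mathrm{dist}_\sigma(P_\theta^{\otimes t},U)>\lambda$.
> 3. Return $\mathcal L$.

**Span test** (Lemma 1): The agent plays $\sigma$ twice in each of many tasks. The correlation between the two runs yields a subspace of dimension at most $M$ that nearly contains every heavy type. No task is ever assigned to a type.

**The dichotomy** (Proposition 1): Suppose no strategy is available for elimination. Then low-degree polynomials in the statistics have approximate rank at most $M$ on $\mathcal B$. This forces a noticeable part of $\mathcal B$ to be so tightly clustered that $n$ episodes cannot tell its members apart. The single-task learner still succeeds on that cluster, so many of its members share a correct answer. That learner appears only in the analysis.

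**From the list to a task distribution** (Appendix C): Further span tests prune a list of models until it is nearly $M$-dimensional under all strategies at once. At most $M^3$ statistics then determine $P_\nu$ to the required accuracy.

### 4.2 Main Theoretical Results

**Theorem 1.** *Let Assumption 1 hold, let $K\ge2$, and let $n=n_{\rm mod}\big(\epsilon/(150KM^5)\big)$. There is an algorithm that uses*

$$N\le(nM/\epsilon)^{O(\kappa)}\,\beta^2$$

*tasks of $K$ episodes each and, with probability at least $1-\delta$, returns a distribution $\hat\nu$ over models with $\|P_{\hat\nu}-P_\nu\|\le\epsilon$. On this event, for every $[0,1]$-valued reward on $K$-episode records, any strategy that is optimal for $\hat\nu$ is $\epsilon$-Bayes-optimal.*

For the converse, call an algorithm *successful* on $\Theta$ if, for every $\nu$ satisfying Assumption 1, it returns with probability at least $1/2$ a $\frac14$-Bayes-optimal strategy for the average episode reward.

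**Theorem 2.** *There is an absolute constant $C$ with the following property. In each case below, there is a class $\Theta$ of POMDPs with two states per step, two observations and $\log|\Theta|\le n$, in which $n$ episodes identify the model exactly with probability at least $3/4$, and on which every successful algorithm obeys the stated bound.*

*(a) If $M\ge3$, $K\ge1$ and $n\ge CKM^{18}$, then*

$$(N+1)(K+1)\ \ge\ \tfrac18\,(n/K)^{\frac1{64}M^{1/(2K)}\log M}.$$

*(b) If $M=2$, $K=1$ and $n\ge2$, then $N+1\ge2^{n-4}$.*

**Benefits of multi-task learning:** Take constant $\epsilon$ and $\delta$, large $M$, $\beta=O(n)$, and $n$ above a fixed polynomial in $K$ and $M$. The worst-case number of tasks is then bounded as follows.

| Episodes per task | Necessary | Sufficient |
|---|---|---|
| $K=1$ | $2^{\Omega(n)}$ | – |
| $2\le K<\log M$ | $n^{\Omega(M^{1/(2K)}\log M)}$ | $n^{O(M^{6/K}\log M)}$ |
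| $K\ge\log M$ | $n^{\Omega(\log M)}$ | $n^{O(\log M)}$ |

We draw three conclusions.

**(i)** For fixed $M$ and $K\ge2$, polynomially many tasks suffice to learn $P_\nu$ if and only if polynomially many episodes suffice to learn a single model, provided $\beta$ is polynomial. The "only if" direction follows by taking $\nu$ to be a point mass.

**(ii)** About $\log M$ episodes per task already achieve the optimal order of the exponent. This is far fewer than the $2M-1$ samples per task needed in general to identify the types (Rabani et al., 2014).

**(iii)** Much longer tasks do not remove the quasi-polynomial cost. For any fixed $a>0$ and large $M$ and $n$, even $K=n^{1-a}$ requires $n^{\Omega(a\log M)}$ tasks.

### 4.3 Important Examples

**Example 1 (PSRs of $M$ types).** Let $\Theta$ be the class of rank-$r$, $\gamma$-well-conditioned PSRs with known core tests. Huang et al. (2023, Theorem 1 with one task, and their bracketing bound) show that $n_{\rm mod}$ and the log covering number are polynomial. Theorem 1 therefore gives $\epsilon$-Bayes optimality for any $K\ge\max\{2,\log M\}$ from

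$$\mathrm{poly}\big(r,|\mathcal O|,|\mathcal A|,Q_A,H,K,M,1/\gamma,1/\epsilon,\log(1/\delta)\big)^{\log M}$$

tasks. In contrast to (1), the length of a task does not depend on $r,|\mathcal A|,Q_A,H$ or $\gamma$. The same reasoning applies to any class with polynomial bounds on $n_{\rm mod}$ and on the entropy.

**Example 2 (A continuum of tasks).** Suppose the tasks are $\theta(u)\in\Theta$ with $u\in\mathbb R^d$, and each $P_{\theta(u)}(\tau)$ is an unknown polynomial of degree at most $D$ in $u$. The functions $P_{\theta(u)}^{\otimes K}$ span at most $\binom{KD+d}{d}$ dimensions. By Carathéodory's theorem, $P_\nu$ is also generated by a distribution with $M=\binom{KD+d}{d}+1$ atoms.

Theorem 1 therefore applies, with $\kappa=O(d\log(2KD))$ once $K\ge\max\{2,d\log(2D)\}$. This covers the linear combinations of $m$ core tasks of Huang et al. (2023), with $d=m$ and $D=H+1$.

## 5 Downstream Learning

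A near-optimal policy can be much easier to learn than a model. This weaker form of learnability is enough for transfer.

**Theorem 3.** *Let Assumption 1 hold and let $n=n_{\rm pol}(\epsilon)$. Put $m=\lceil M\log(1/\epsilon)\rceil$ and $K=m\lceil\epsilon^{-2}\log m\rceil$. There is an algorithm that uses $(nM/\epsilon)^{O(\log M)}\beta^2$ upstream tasks of $K$ episodes each and, with probability at least $1-\delta$, produces a $K$-episode downstream procedure with*

$$\mathbb E\big[V_\theta^*-V_\theta^{\hat\pi}\big]\le5\epsilon .$$

**Benefits of downstream transfer learning:** A new task costs $\tilde O(M/\epsilon^2)$ episodes, whatever $n$ is. Up to logarithms, this is the worst-case cost even when $\nu$ is known, because the type may be the best arm of an $M$-armed bandit (Mannor and Tsitsiklis, 2004). The exponent $\log M$ is again necessary, as noted in Appendix D.

Theorem 3 also covers the objective of Huang et al. (2023), the average suboptimality over a fixed list of $N$ tasks. Suppose the list contains at most $M$ distinct models, and let $\nu$ be its empirical distribution. Draw the $N_0$ upstream tasks of Theorem 3 uniformly from the list. If $N\ge N_0^2/\delta$, then with probability at least $1-\delta$ no task is drawn twice. Running the downstream procedure on every task then gives expected average suboptimality at most $5\epsilon$, with at most $2K$ episodes per task.

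## 6 Conclusion

When tasks fall into finitely many hidden types, the cost of exploration can be shared for every learnable class of finite entropy. Two episodes per task make this possible, and about $\log M$ episodes bring the number of tasks to its worst-case optimum $n^{\Theta(\log M)}$. The lower bound is a worst case over classes, and particular classes may need far fewer tasks. For $K\ll\log M$, we have not determined the constant in the factor $M^{\Theta(1/K)}$.

# Supplementary Materials

## A Multi-task Span Estimation

**Lemma 1 (Span test).** *Let $\sigma$ be a $j$-episode strategy with $2j\le K$, and let $w,\alpha,\delta'\in(0,1)$. Using*

$$O\Big(\frac{M}{w^2\alpha^4}\log\frac{M|\Theta|}{w\alpha\delta'}\Big)$$

*tasks, one can compute a subspace $U$ of dimension at most $M$ such that, with probability at least $1-\delta'$, every $\theta$ with $\nu(\theta)\ge w$ has $\mathrm{dist}_\sigma(P_\theta^{\otimes j},U)\le\alpha$.*

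*Proof.* In each task, play $\sigma$ twice with independent randomness, and record the pair $(\tau,\tau')$.

Let $G=\lceil6M/(w\alpha^2)\rceil$. Consider the distributions on $\Theta$ with at most $M$ atoms whose weights are multiples of $1/G$. There are at most $(|\Theta|(G+1))^M$ of them, and one is within $M/G$ of $\nu$ in $\ell_1$. By Lemma 4, with probability at least $1-\delta'$ the stated number of tasks lets us select one, $\tilde\nu$, whose law for the pair is within $w\alpha^2$ of the true law in $\ell_1$. Let $U$ be the span of $P_{\theta'}^{\otimes j}$ over the atoms $\theta'$ of $\tilde\nu$.

Fix $\theta$ with $\nu(\theta)\ge w$. By linear programming duality, there is a statistic $x$, given by $\sigma$ and some $|c|\le1$, that vanishes on $U$ and has $x(\theta)=\mathrm{dist}_\sigma(P_\theta^{\otimes j},U)$. The mean of $c(\tau)c(\tau')$ is $\mathbb E_\nu x^2$ under $\nu$, and $\mathbb E_{\tilde\nu}x^2=0$ under $\tilde\nu$. Hence

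$$w\,x(\theta)^2\le\mathbb E_\nu x^2\le w\alpha^2 .\qquad∎$$

## B Properties of Flat Sets

We first show that a set whose tensor powers lie near a low-dimensional subspace has a small cover. In this section, $t,\rho,\Gamma,\lambda$ are as in Section 4.1.

**Lemma 2 (Covering).** *Let $S$ be a subset of the Euclidean unit ball of $\mathbb R^d$, and let $W$ be a subspace of dimension at most $M$. Suppose that for every $v\in S$, the tensor $(1,v)^{\otimes t}$ is within Euclidean distance $(\rho/3)^t/(2(M+1))$ of $W$. Then $S$ is covered by $\Gamma$ balls of radius $\rho$.*

*Proof.* Put $g=\frac12(2M)^{-1/t}$. Take a ball $B(c,R)$ with $\|c\|_2\le1$ and $R>\rho$. We show that $S\cap B(c,R)$ is covered by $2M+1$ balls of radius $R\sqrt{1-g^2}$ with centers in the unit ball.

Choose points $v_1,v_2,\dots\in S\cap B(c,R)$ for as long as possible, subject to

$$\|v_j-c\|_2>R/2,\qquad|\langle v_j-c,u_i\rangle|\le gR\quad(i<j),$$

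where $u_i=(v_i-c)/\|v_i-c\|_2$. Then $|\langle u_i,u_j\rangle|^t\le(2g)^t=1/(2M)$ for $i\neq j$.

Suppose $M+1$ points are chosen. The linear map $T(b,v)=v-bc$ has norm at most $\sqrt2$, and $T^{\otimes t}$ sends $(1,v_j)^{\otimes t}$ to $\|v_j-c\|_2^t\,u_j^{\otimes t}$. So the distance from $u_j^{\otimes t}$ to $T^{\otimes t}W$ is at most

$$\Big(\frac{2\sqrt2}{\rho}\Big)^t\frac{(\rho/3)^t}{2(M+1)}<\frac1{2(M+1)} .$$

The $M+1$ nearest points in $T^{\otimes t}W$ are linearly dependent. Hence $\|\sum_ja_ju_j^{\otimes t}\|_2<1/2$ for some coefficients with $\max_j|a_j|=a_i=1$. But the inner product of this sum with the unit vector $u_i^{\otimes t}$ is at least $1-M/(2M)=1/2$, a contradiction.

So the process stops after at most $M$ points. Every $v\in S\cap B(c,R)$ then either lies in $B(c,R/2)$ or satisfies $\pm\langle v-c,u_i\rangle>gR$ for some $i$ and some sign. In the second case,

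$$\|v-(c\pm gRu_i)\|_2^2\le R^2-2g^2R^2+g^2R^2=(1-g^2)R^2 .$$

Also $1/2\le\sqrt{1-g^2}$. Projecting the new centers onto the unit ball does not increase their distances to points of $S$. This proves the claim.

Starting from the unit ball, $\lceil2g^{-2}\log(1/\rho)\rceil$ refinements bring the radius to at most $\rho$. They produce at most $\Gamma$ balls. ∎

The next proposition shows that one of the two branches of AoE is always available.

**Proposition 1 (Dichotomy).** *Fix an $n$-learnable goal and a distribution $\mu$ on $\Theta$. Suppose that for every $t$-episode strategy $\sigma$ there is a $\sigma$-flat set of $\mu$-mass at least $1-\lambda^2$. Then some answer is correct for a set of models of $\mu$-mass at least $\lambda^2$.*

*Proof.* By (F3), the hypothesis has the following consequence.

> $(\ast)$ For any $x_1,\dots,x_J\in\mathcal X_t$, there is a set of $\mu$-mass at least $1-\lambda^2$ on which the vector $(x_i(\theta))_{i\le J}$ is within $\ell_1$-distance $J\lambda$ of a fixed subspace of $\mathbb R^J$ of dimension at most $M$.

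**Step 1: At most $M$ statistics describe all statistics of order one.** Put $\xi=\rho/\Gamma$, and view $\mathcal X_1$ as a subset of $L^2(\mu)$. Choose $0\le d\le M+1$ and $\phi_1,\dots,\phi_d\in\mathcal X_1$ to maximize $\xi^{-d}\,\mathrm{Vol}(\phi_1,\dots,\phi_d)$. Here $\mathrm{Vol}$ is the volume of the parallelepiped, and equals $1$ for $d=0$.

Deleting a vector does not increase the objective. So each $\phi_i$ is at distance at least $\xi$ from the span of the others.

Suppose $d=M+1$. Apply $(\ast)$ to the $\phi_i$, and take $a$ orthogonal to the resulting subspace with $\|a\|_\infty=1$. Then $|\sum_ia_i\phi_i|$ is at most $(M+1)\lambda$ on a set of mass at least $1-\lambda^2$, and at most $M+1$ elsewhere. Its $L^2(\mu)$ norm is at most $2(M+1)\lambda<\xi$, a contradiction. Thus $d\le M$.

For $x\in\mathcal X_1$, write $x=\sum_ia_i\phi_i+e$ with $e$ orthogonal to the $\phi_i$. Appending $x$ multiplies the volume by $\|e\|_{L^2(\mu)}$. Replacing $\phi_i$ by $x$ multiplies it by at least $|a_i|$. By maximality,

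$$\|e\|_{L^2(\mu)}\le\xi,\qquad|a_i|\le1 .\tag{2}$$

**Step 2: A cluster of noticeable mass.** The vector $v(\theta)=(\phi_i(\theta))_{i\le d}/\sqrt M$ lies in the unit ball. By (F2), the entries of $(1,v(\theta))^{\otimes t}$ are at most $(M+1)^t$ statistics of order $t$. We have $(M+1)^t\lambda\le(\rho/3)^t/(2(M+1))$, so $(\ast)$ and Lemma 2 apply. They give a set $G\subseteq\Theta$ with $\mu(G)\ge1/(2\Gamma)$ on which $v$ has diameter at most $2\rho$.

Let $\theta,\theta'$ be independent draws from $\mu_G=\mu(\cdot\mid G)$. In (2), the function $\sum_ia_i\phi_i$ varies by at most $2M\rho$ on $G$, and $\mathbb E|e(\theta)|\le2\Gamma\xi=2\rho$. Therefore

$$\mathbb E|x(\theta)-x(\theta')|\le(2M+4)\rho\qquad\text{for all }x\in\mathcal X_1 .\tag{3}$$

**Step 3: From statistics to total variation.** Fix a policy $\pi$. Apply the hypothesis to the strategy that plays $\pi$ independently $t$ times, and take the marginal of the first episode. This gives a subspace $U$ of signed measures on trajectories, of dimension at most $M$, and a set $S$ with $\mu(S)\ge1-\lambda^2$. For $\theta\in S$, the law $\pi P_\theta$ is within $\lambda$ of $U$ in $\ell_1$.

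By Lemma 3, there are at most $M$ functions $c_i$ with $|c_i|\le1$ such that $\|u\|_1\le\sum_i|\langle c_i,u\rangle|$ on $U$. Let $x_i$ be the statistic given by $\pi$ and $c_i$. For $\theta,\theta'\in S$,

$$\|P_\theta-P_{\theta'}\|_\pi\le\sum_i|x_i(\theta)-x_i(\theta')|+2(M+1)\lambda .$$

Under $\mu_G$, the probability that $\theta$ or $\theta'$ falls outside $S$ is at most $4\Gamma\lambda^2$, and the distance is always at most $2$. Using (3),

$$\mathbb E\|P_\theta-P_{\theta'}\|_\pi\le M(2M+4)\rho+2(M+1)\lambda+8\Gamma\lambda^2\le8M^2\rho=\frac1{2n}.\tag{4}$$

The set $G$ does not depend on $\pi$.

**Step 4: A common answer.** Let $\bar P=\mathbb E_{\mu_G}P_\theta$ be the model that redraws $\theta\sim\mu_G$ in every episode. By (4) and convexity, $\mathbb E\|P_\theta-\bar P\|_\pi\le1/(2n)$ for every $\pi$.

Let $\pi_1,\dots,\pi_n$ be the random policies that the single-task learner plays on $\bar P$. Their law does not depend on $\theta$. For $i=0,\dots,n$, consider the run whose first $i$ episodes come from $\bar P$ and whose remaining episodes come from $\theta$. The laws of runs $i-1$ and $i$ differ in $\ell_1$ by at most $\mathbb E_{\pi_i}\|P_\theta-\bar P\|_{\pi_i}$.

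Summing over $i$, the learner's output laws on $\theta$ and on $\bar P$ differ in $\ell_1$ by at most $1/2$ on average over $\theta\sim\mu_G$. Its output on $\bar P$ is therefore correct for an independent $\theta\sim\mu_G$ with probability at least $3/4-1/4$. So some fixed answer is correct on a set of $\mu$-mass at least $1/(4\Gamma)\ge\lambda^2$. ∎

## C Proofs for Upstream Learning: Proof of Theorem 1

**Proposition 2 (Guarantee of AoE).** *For any $n$-learnable goal, AoE uses $(nM/w)^{O(\kappa)}\beta^2$ tasks and returns a list of at most $\beta/\lambda^2$ answers. With probability at least $1-\delta/3$, the list contains a correct answer for every heavy type.*

*Proof.* Apply Proposition 1 to the uniform distribution on $\mathcal B$. If archiving is impossible, the strategy required for elimination exists. The survivors of an elimination form a $\sigma$-flat set. So either branch removes at least a $\lambda^2$ fraction of $\mathcal B$, and there are at most $1+\lambda^{-2}\log|\Theta|\le\beta/\lambda^2$ rounds.

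Run each span test on fresh tasks with $\alpha=\lambda$ and $\delta'=\delta\lambda^2/(3\beta)$. Lemma 1 gives the number of tasks. With probability at least $1-\delta/3$, no heavy type is ever eliminated. Since $\mathcal B$ ends empty, every heavy type is then archived. ∎

*Proof of Theorem 1.* Put

$$\alpha=\frac{\epsilon}{150M^5},\qquad w=\frac\alpha M,\qquad \xi=3(M+1)^2\alpha<1,\qquad \ell=\lfloor K/2\rfloor .$$

Run AoE for the goal of learning a model to accuracy $\alpha/K$. On the event of Proposition 2, each heavy type $\theta$ has a *representative* $z\in\mathcal L$. By (F1), it satisfies $\|P_z^{\otimes j}-P_\theta^{\otimes j}\|\le\alpha$ for all $j\le K$.

**Pruning.** Choose $0\le d\le M+1$, models $z_1,\dots,z_d\in\mathcal L$ and statistics $x_1,\dots,x_d\in\mathcal X_\ell$ to maximize $\xi^{-d}|\det A|$, where $A_{ij}=x_i(z_j)$. If $d\le M$, stop. Otherwise, let $\sigma$ be the uniform mixture of the strategies of the $x_i$. Run the span test for $\sigma$ with tolerance $\alpha$, delete every $z\in\mathcal L$ with $\mathrm{dist}_\sigma(P_z^{\otimes\ell},U)>2\alpha$, and repeat.

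Each such round deletes at least one $z_j$. Otherwise, their $M+1$ approximations in $U$ are linearly dependent, so

$$\Big\|\sum_ja_jP_{z_j}^{\otimes\ell}\Big\|_\sigma\le2(M+1)\alpha$$

for some $a$ with $\|a\|_\infty=1$. By (F3), $\|Aa\|_1\le2(M+1)^2\alpha<\xi$. On the other hand, maximality bounds every $M\times M$ minor of $A$ by $|\det A|/\xi$ in absolute value. The entries of $A^{-1}$ are thus bounded by $1/\xi$, which gives $\|a\|_\infty<1$, a contradiction.

There are therefore at most $\beta/\lambda^2$ rounds. With $\delta'$ as in Proposition 2, all representatives survive with probability at least $1-\delta/3$.

**A low-dimensional space.** At termination, let $a(z)=A^{-1}(x_i(z))_{i\le d}$ for $z\in\mathcal L$. Adding a row $x\in\mathcal X_\ell$ and a column $z$ to $A$ multiplies its determinant by $x(z)-\sum_ia_i(z)x(z_i)$. By maximality, this has absolute value at most $\xi$. Taking the maximum over $x$ and using (F2),

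$$\Big\|P_z^{\otimes j}-\sum_{i\le d}a_i(z)P_{z_i}^{\otimes j}\Big\|\le\xi\qquad(z\in\mathcal L,\ j\le\ell).$$

Split the $K$ episodes into two blocks of length $\ell$ and, if $K$ is odd, one block of length $1$. Let $Y$ be the tensor product over the blocks of the spaces $\mathrm{span}\{P_{z_i}^{\otimes j}:i\le d\}$, where $j$ is the block length. Then $\dim Y\le M^3$. By (F1), each $P_z^{\otimes K}$ with $z\in\mathcal L$ is within $(1+\xi)^3-1\le7\xi$ of $Y$. The same holds for every mixture over $\mathcal L$.

**Estimation.** By Lemma 3, there are at most $M^3$ statistics $g_i\in\mathcal X_K$ with $\|y\|\le\sum_i|g_i(y)|$ on $Y$. Estimate each $g_i(P_\nu)$ by an empirical mean $\hat g_i$ over $O(\xi^{-2}\log(M/\delta))$ fresh tasks. With probability at least $1-\delta/3$, all errors are at most $\xi$. Return any distribution $\hat\nu$ on $\mathcal L$ with $|g_i(P_{\hat\nu})-\hat g_i|\le2\xi$ for all $i$.

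To see that one exists, form $\nu'$ from $\nu$ by moving each heavy type to its representative. Move the remaining mass, which is at most $Mw=\alpha$, to any representative. Then $\|P_{\nu'}-P_\nu\|\le3\alpha\le\xi$, so $\nu'$ is feasible.

The difference $f=P_{\hat\nu}-P_{\nu'}$ has $|g_i(f)|\le4\xi$, and it is within $14\xi$ of some $y\in Y$. Hence $\|y\|\le18M^3\xi$, and

$$\|P_{\hat\nu}-P_\nu\|\le18M^3\xi+14\xi+\xi\le20M^3\xi\le135M^5\alpha\le\epsilon .$$

The value of any strategy thus differs by at most $\epsilon/2$ between $\nu$ and $\hat\nu$, which gives $\epsilon$-Bayes optimality. AoE, pruning and estimation each use $(nM/\epsilon)^{O(\kappa)}\beta^2$ tasks. ∎

## D Lower Bounds: Proof of Theorem 2

The symbols $k,t,q,s$ are local to this section.

**Parameters for part (a).** Let $k\ge1$ be the largest integer with $\binom{k+\min(K,k)}{k}\le M-1$. Put

$$t=\min(K,k),\qquad \Delta=\Big\{j\in\mathbb Z_{\ge0}^k:\sum_ij_i\le t\Big\}.$$

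Then $\max\{2^t,k+1\}\le|\Delta|\le M-1$.

To bound $k$ from below, let $k'=k+1$ and $t'=\min(K,k')$. Maximality gives $M\le\binom{k'+t'}{t'}\le(2ek'/t')^{t'}$, so $k'\ge t'M^{1/t'}/(2e)$. The inequality $e^u\ge eu$ gives $t'M^{1/(2t')}\ge\frac e2\log M$. Hence

$$k\ge k'/2\ge\tfrac18M^{1/(2K)}\log M .\tag{5}$$

Finally, set $q=\lceil(n/K)^{1/8}\rceil\ge M$, $\zeta=M^{-3}$ and $s=1/(qt\sqrt{kK})$.

**The models.** The action set is $[q]$, the observations are $\pm1$, and $H=k+2$. Each model has a parameter $v\in[0,t]^k$. The first action selects an index $i\in[k]$, with larger actions treated as $k$. The agent then sees a coin with mean $sv_i$. The next $k$ actions form a guess in $[q]^k$. The last observation reports a win, with reward $1$, exactly when the guess equals the model's password. All other observations are constant.

There are two kinds of models.

- For each $p\in[q]^k$, a *keyed* model has password $p$ and parameter $v=\zeta p/q$.
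- For each $j\in\Delta$, a *decoy* has no password and parameter $v=j$.

Two states per step suffice: they record first the coin, and then whether the guess is correct so far. Also $\log|\Theta|\le M\log q\le n$.

Distinct parameters differ by at least $\zeta/q$ in some coordinate. By Hoeffding's inequality, the model is identified with probability at least $3/4$ from

$$k\big\lceil8q^2(s\zeta)^{-2}\log(8k)\big\rceil=O(q^4KM^9)=O\big(\sqrt{nK}\,M^9\big)$$

episodes. This is at most $n$ when $C$ is large enough.

**Matching moments.** For a polynomial $f$ of total degree at most $t$, Newton's interpolation formula reads, in multi-index notation,

$$f(v)=\sum_{a\in\Delta}\binom va\sum_{j\le a}(-1)^{|a-j|}\binom aj f(j).$$

If $v\in[0,\zeta]^k$ and $a\ne0$, then $|\binom va|\le\zeta$. Separating the term $a=0$ gives

$$f(v)=f(0)+\sum_{j\in\Delta}c_j(v)f(j),\qquad|c_j(v)|\le|\Delta|2^t\zeta\le1/|\Delta| .$$

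The coefficients do not depend on $f$. Taking $f=1$ shows that they sum to zero.

Let $\nu_p$ give mass $\frac12$ to the keyed model $p$, and mass $\frac12\big(1/|\Delta|-c_j(\zeta p/q)\big)$ to decoy $j$. This is a probability distribution with at most $M$ atoms. Let $\nu_0$ give mass $\frac12$ to decoy $0$ and spread the other half uniformly over all decoys. Then $\mathbb E_{\nu_p}f(v)=\mathbb E_{\nu_0}f(v)$ whenever $\deg f\le t$.

**One task reveals little.** Let $\nu_p'$ be $\nu_p$ with the password removed, so that every guess loses. We claim that

$$\|P_{\nu_p'}-P_{\nu_0}\|\le q^{-k}.\tag{6}$$

If $t=K$, the probability of any record is a polynomial of degree at most $t$ in $v$, so the left side is zero.

If $t=k$, draw in advance a coin $y_{i,e}$ for each index $i$ and episode $e$. Every strategy can be simulated from these $kK$ coins. Their density with respect to the uniform law is

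$$\prod_{i,e}(1+sv_iy_{i,e})=\sum_{S\subseteq[k]\times[K]}s^{|S|}\prod_{(i,e)\in S}v_iy_{i,e}.$$

The terms with $|S|\le t$ have the same averages under $\nu_p'$ and $\nu_0$. By Parseval's identity, the squared $L^2$ distance between the two averaged densities is at most

$$\sum_{j>t}(kK)^j(st)^{2j}=\sum_{j>t}q^{-2j}\le q^{-2k}.$$

The Cauchy–Schwarz inequality gives (6).

**Finding the password.** Run the algorithm on $N$ tasks, and run its output strategy on one more. Let $E_p$ be the event that $p$ is guessed at least once.

The runs under $\nu_p$ and $\nu_p'$ coincide until $E_p$ occurs, so they give $E_p$ the same probability. Applying (6) to each task gives

$$\Pr\nolimits_{\nu_p}(E_p)\le\Pr\nolimits_{\nu_0}(E_p)+(N+1)q^{-k}.$$

At most $(N+1)K$ guesses are made, so $\sum_p\Pr_{\nu_0}(E_p)\le(N+1)K$. Hence some $p$ has $\Pr_{\nu_p}(E_p)\le(N+1)(K+1)q^{-k}$.

The optimal value under $\nu_p$ is $1/2$. A successful algorithm therefore earns expected reward at least $1/8$ on the last task, which requires $\Pr_{\nu_p}(E_p)\ge1/8$. Thus $(N+1)(K+1)\ge q^k/8$, and (5) proves part (a).

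Counting the returned policy as one more guess gives the same bound, up to a factor of $2$, for achieving downstream loss $1/4$.

**Part (b).** Use the same form of episode with $k=n-1$, and encode binary guesses by two actions. The models are pairs $(p,b)\in\{\pm1\}^k\times\{\pm1\}$. The password is $p$, and selecting index $i$ shows $bp_i$.

In a single task, $k$ episodes reveal $bp$, and guessing $bp$ in one more episode reveals $b$. Let $\nu_p$ be uniform on $(p,1)$ and $(p,-1)$. With the password removed, one episode shows only a fair coin, whatever $p$ is. The preceding argument gives $N+1\ge2^k/8=2^{n-4}$. ∎

## E Downstream Learning: Proof of Theorem 3

Run AoE for the goal of finding an $\epsilon$-optimal policy, with $w=\epsilon/M$. Here $K\ge M\log2$, so $\kappa=O(\log M)$. The types that are not heavy have total mass at most $\epsilon$. On the event of Proposition 2, some $S^*\subseteq\mathcal L$ with $|S^*|\le M$ therefore satisfies

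$$\mathbb E_\nu\max_{\pi\in S^*}V_\theta^\pi\ge\mathbb E_\nu V_\theta^*-2\epsilon .$$

Let $s=K/m$. Given $\theta\sim\nu$, let $\hat V^\pi$ be the average reward of $s$ episodes of $\pi$, drawn independently for each $\pi\in\mathcal L$. Define

$$F(S)=\mathbb E\max_{\pi\in S}\hat V^\pi,\qquad F(\emptyset)=0 .$$

This function is monotone and submodular. Jensen's inequality gives $F(S^*)\ge\mathbb E_\nu V_\theta^*-2\epsilon$. For $|S|\le m$, one task supplies an unbiased estimate of $F(S)$ in $[0,1]$.

We use the greedy method of Nemhauser et al. (1978). Start from $S_0=\emptyset$. For $i=0,\dots,m-1$, estimate $F(S_i\cup\{\pi\})$ for every $\pi\in\mathcal L$ to accuracy $\epsilon/(2M)$, and add the empirical maximizer. Using $O(M^2\epsilon^{-2}\log(m|\mathcal L|/\delta))$ tasks per estimate, all estimates are accurate with probability at least $1-\delta/3$. The total is within the stated number of tasks.

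Let $D_i=F(S^*)-F(S_i)$. By monotonicity and submodularity, some element of $S^*$ raises $F(S_i)$ by at least $D_i/M$. Hence $D_{i+1}\le(1-1/M)D_i+\epsilon/M$, and $D_m\le e^{-m/M}+\epsilon\le2\epsilon$.

In the downstream task, play each $\pi\in S_m$ for $s$ episodes and return the empirical best, $\hat\pi$. By Hoeffding's lemma,

$$\mathbb E\,V_\theta^{\hat\pi}\ge F(S_m)-\mathbb E\max_{\pi\in S_m}\big(\hat V^\pi-V_\theta^\pi\big)\ge F(S_m)-\sqrt{\frac{\log m}{2s}}\ge\mathbb E_\nu V_\theta^*-5\epsilon .\qquad∎$$

## F Auxiliary Lemmas

The first lemma is the barycentric spanner construction of Awerbuch and Kleinberg (2008).

**Lemma 3.** *Let $Y$ be a $D$-dimensional space with a norm $\|y\|=\max_{x\in\mathcal X}|x(y)|$, where $\mathcal X$ is a compact set of linear functionals. Then there are $x_1,\dots,x_D\in\mathcal X$ with $\|y\|\le\sum_i|x_i(y)|$ for all $y\in Y$.*

*Proof.* The set $\mathcal X$ spans the dual of $Y$. Choose $x_1,\dots,x_D$ with the largest absolute determinant in a fixed basis. By Cramer's rule, every $x\in\mathcal X$ is, on $Y$, a combination of them with coefficients in $[-1,1]$. ∎

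The second is the guarantee of the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6), combined with Hoeffding's inequality and a union bound over pairs of candidates.

**Lemma 4.** *Let $\mathcal F$ be a finite family of distributions on a finite set. From $m$ independent samples of any distribution $P$ on that set, one can select $\hat P\in\mathcal F$ such that, with probability at least $1-\delta'$,*

$$\|\hat P-P\|_1\le3\min_{Q\in\mathcal F}\|Q-P\|_1+4\sqrt{\frac{\log(2|\mathcal F|^2/\delta')}{2m}} .$$
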